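# Repeated Nudging with Lossy Regeneration: Minimax Regret and the Cost of Forecasting

Claude

*Autonomous unpublished manuscript*

A platform sends nudges of $K$ types over $T$ rounds. A nudge goes stale with age and can be replaced at a cost, but each replacement may be weaker than the last. Kalvit and Singhvi (2025) obtained $\tilde{\mathcal O}(\sqrt T)$ regret when replacement restores full strength, and left the lossy and budgeted problems open. We determine the minimax rate in $T$ for both, up to logarithms, for every family of loss curves that is closed under rescaling and time shifts. The rate is the largest area of a rectangle that separates curves which initially cannot be told apart. One consequence is a gap: unless every curve in the family is constant, the regret is $\Omega(K^{1/3}T^{2/3})$. For geometric loss and nudge lifetime $M$, the minimax regret is $\tilde\Theta(\min\{T,MK^{1/3}T^{2/3}\})$. For mixtures of $S$ geometric curves, the exponent of $T$ is $1-1/(4S-1)$. A budget on new nudges does not worsen the rate in $T$.

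*Key words:* Repeated Nudging, Lossy Regeneration, Rotting Bandits, Minimax Regret

## 1. Introduction

Education and health platforms rely on reminders, comparisons and other nudges to keep users engaged. A nudge loses force as it becomes familiar, so the platform must keep designing new ones. Kalvit and Singhvi (2025) model this as a bandit problem in which arms age and new arms of each type can be bought. They show that regenerating one type on a fixed cycle is nearly optimal, and that this cycle can be learned with $\tilde{\mathcal O}(\sqrt T)$ regret.

Their model assumes that the hundredth design of a type works as well as the first. They note that their field data cannot verify this, and they close with two questions. What happens if regeneration is lossy? What happens if it is limited by a budget?

Lossy regeneration changes what has to be learned. A platform that retires a nudge gives up that nudge's remaining value for good. In exchange, it frees rounds for an extra design at the end of the campaign. Whether the exchange is worthwhile depends on the strength of a design that will not be observed for a long time. The platform must therefore forecast, and we show that the difficulty of this forecast determines the regret.

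### 1.1. Contributions

- *A characterization of minimax regret:* To each family of loss curves we attach a function $\mathsf A$, the *hidden area*, defined through the observation of a single noisy curve. The minimax regret satisfies
$$\Omega\big(\mathsf A(T)\big)\le \mathfrak R^*\le \mathcal O\big(KM\,\mathsf A(T/K)\log^{3/2}T\big)$$
(Theorems 2 and 3). No smoothness, convexity or finite dimension is assumed.
- *A gap between lossless and lossy regeneration:* One nonconstant curve in the family forces regret $\Omega(K^{1/3}T^{2/3})$. This holds even when new nudges are free and their decay with age is known (Theorem 2).
- *Budgets:* The same rate in $T$ is achievable uniformly over all regeneration budgets (Theorem 4).
- *Explicit rates:* For geometric loss and its finite mixtures, our bounds match in $K$, $M$ and $T$ simultaneously, up to logarithms (Theorem 5).

## 2. Literature Review

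**Decaying rewards:** Kalvit and Singhvi (2025) prove regret $\tilde{\mathcal O}(\sqrt{KMT})$ for lossless regeneration with unknown decay. If instead every nudge can be sent only once, our model becomes a rested rotting bandit (Heidari et al. 2016, Levine et al. 2017). There, arbitrary monotone curves admit regret $\tilde{\mathcal O}(\sqrt{KT})$ (Seznec et al. 2019). Thus each kind of decay alone permits a square-root rate.

Seznec et al. (2020, Proposition 1) show that combining arbitrary rested and restless decay forces linear regret. In their example, the value of a perishable reward depends on the future of another arm. Our lower bounds build on that idea. We quantify the obstruction for each family of curves and give a matching algorithm. The rate $K^{1/3}T^{2/3}$ also arises from tracking arbitrary drift (Besbes et al. 2014). Here it arises from extrapolating a two-parameter curve.

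**Forecasts and budgets:** Extrapolation is central to rising bandits, where the benchmark plays a single arm (Metelli et al. 2022, Amichay and Mansour 2025). In bandits with knapsacks (Badanidiyuru et al. 2013), He and Mintz (2024) study habituation and recovery dynamics. Lyu and Cheung (2023) bound regret through the error of a supplied forecast of exogenous demand. Our learner must collect the data for its forecasts by taking the irreversible actions that those forecasts guide. The hidden area is in the spirit of the testing moduli of Donoho and Liu (1991).

**Outline of the Paper.** §3 states the model and §4 solves it under complete information. §5 gives the general regret bounds, and §6 evaluates them. Proofs are in the appendices.

## 3. Model and Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. Logarithms are natural, TV denotes total variation distance, and $\tilde{\mathcal O},\tilde\Theta$ hide powers of $\log T$.

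There are $K\ge2$ types, a maximum life $M\ge2$, and a known horizon $T\ge\max(K,M)$. In each round, the decision maker either generates and pulls a new arm, or pulls an earlier arm of age at most $M-1$. Age is the number of rounds since generation, whether or not the arm was used in them. A new arm of type $\kappa$ has a known cost $c_\kappa\in[0,1]$.

The *cell* $(\kappa,n,a)$ is the $n$th arm of type $\kappa$ at age $a$, where $n\in[T]$ and $0\le a<M$. Pulling it yields
$$f_{\kappa,a}(n)-c_\kappa\mathbb 1\{a=0\}+\xi_{\kappa,n,a},\tag{1}$$
where the noise terms are independent standard Gaussians. The mean of (1) is the cell's *value*. We call $(\kappa,n)$ a *row* and $j=(\kappa,a)$ a *column*.

**Definition 1 (Loss Family).** *A loss family $\mathcal F$ is a set of right-continuous, non-increasing functions $[0,\infty)\to[0,1]$. It contains the constant $1$, and with each $f$ it contains $y\mapsto\alpha f(sy+s')$ for all $\alpha\in[0,1]$ and $s,s'\ge0$.*

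Thus the platform may know the shape of the loss, but not its magnitude, speed or starting point.

**Assumption 1.** *The unknown curves $f_{\kappa,a}$ belong to a known loss family $\mathcal F$, and $f_{\kappa,1}\ge\dots\ge f_{\kappa,M-1}$.*

Age $0$ need not dominate age $1$, which allows a warm-up effect. *Product instances* have $f_{\kappa,a}(n)=h_\kappa(n)g_\kappa(a)$, with $h_\kappa\in\mathcal F$ and $1=g_\kappa(0)\ge g_\kappa(1)\ge\dots\ge0$. Constant $h_\kappa$ gives the reward structure of Kalvit and Singhvi (2025).

Let $\texttt{OPT}_T$ be the largest total value attainable when the instance is known. The regret $\mathfrak R(T)$ is $\texttt{OPT}_T$ minus the total value of the cells pulled. We study
$$\mathfrak R^*=\inf_{\text{policies}}\ \sup_{\text{instances}}\ \mathbb E[\mathfrak R(T)],$$
where the supremum covers both curves and costs.

## 4. A Near-Optimal Price Policy Under Complete Information

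A *plan* is an integer vector $N=(N_{\kappa,a})$ with sum $T$ and $N_{\kappa,0}\ge\dots\ge N_{\kappa,M-1}\ge0$. It pulls the first $N_j$ cells of column $j$, for a value of
$$V_f(N)=\sum_j\sum_{n\le N_j}f_j(n)-\sum_\kappa c_\kappa N_{\kappa,0}.$$
We extend $V_f$ to real vectors by linear interpolation in each coordinate. A set of cells is *admissible* if, along with $(\kappa,n,a)$, it contains $(\kappa,n',0)$ for every $n'\le n$.

**Lemma 1 (Plans Suffice).** *$\texttt{OPT}_T$ equals the largest value of a plan. It also equals the largest value of an admissible set of $T$ cells.*

For a row with values $\mu_0,\dots,\mu_{M-1}$, define the *index* of its age-$a$ cell by
$$I_a=\min_{i\le a}\ \max_{k\ge a}\ \frac{\mu_i+\dots+\mu_k}{k-i+1}.\tag{2}$$
In particular, $I_0$ is the cycle index of Kalvit and Singhvi (2025). Let $\Phi_r(f)$ be the sum of the $r$ largest indices over all cells.

**Theorem 1 (A Near-Optimal Price Policy).** *The $T$ cells of largest index, with ties broken lexicographically, form a plan $N$, and*
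$$\Phi_T(f)-2M\le V_f(N)\le\texttt{OPT}_T\le\Phi_T(f).$$

The $T$th largest index acts as the price of a round. An arm is retired when its index falls below that price, as in the marginal value theorem of Charnov (1976). The price now depends on arms that will be generated much later.

## 5. Regret Minimization Under Unknown Loss

### 5.1. Statistical Complexity

Let $P_f^x$ be the law of the observation $dY(y)=f(y)\,dy+dW(y)$ on $[0,x]$, where $W$ is a Brownian motion.

**Definition 2 (Hidden Area).** *Consider a rectangle $[z-x,z]\times[v,v+\Delta]$ with $0<x\le z$ and $\Delta>0$. A curve $f\in\mathcal F$ passes above it if $f(z)\ge v+\Delta$, and below it if $f(z-x)\le v$. The rectangle is hidden if there are finitely supported priors $\pi^+$ and $\pi^-$, on curves passing above and below it respectively, such that*
$$\mathrm{TV}\Big(\sum_f\pi^+(f)P_f^x,\ \sum_f\pi^-(f)P_f^x\Big)\le\frac12 .$$
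*The hidden area $\mathsf A(t)$ is the supremum of $x\Delta$ over hidden rectangles with $z\le t$.*

The width $x$ is both the number of arms observed and the number of decisions at stake. The height $\Delta$ is the uncertainty that remains in the price.

**Lemma 2 (Rescaling).** *The supremum defining $\mathsf A(t)$ may be restricted to $z=t$. The ratio $\mathsf A(t)/t$ is non-increasing, and $\mathsf A(t)\ge\sqrt t$ for $t\ge1$.*

**Theorem 2 (Lower Bounds).** *The following hold with constants depending only on $\mathcal F$.*

1. *For all sufficiently large $T$, $\mathfrak R^*=\Omega(\mathsf A(T))$.*
2. *If $\mathcal F$ contains a nonconstant curve, then $\mathfrak R^*=\Omega(K^{1/3}T^{2/3})$ for all sufficiently large $T/K$. This holds already for product instances with zero costs and known $g_\kappa$.*

### 5.2. Learning the Price

Set
$$\alpha=\frac1{40\sqrt{\log T}},\qquad \omega_0=\frac{2\mathsf A(T/K)}{\alpha},\qquad \omega(n)=\omega_0\Big(1+\frac{Kn}T\Big).$$

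**Lemma 3 (Confidence Sets).** *From the first $s$ cells of a column, one can construct a set $\mathcal C_s\subseteq\mathcal F$ such that*
$$h(z)-h'(z-x)\le\omega(z)/x\tag{3}$$
*for all $h,h'\in\mathcal C_s$ and all integers $x,z$ with $1\le x\le s$ and $x\le z\le T$. With probability at least $1-T^{-2}$, every column's true curve lies in all of that column's sets.*

We call this last event the *clean event*. If a confidence set is ever empty, our algorithms continue with arbitrary feasible actions.

Each column keeps a *band* $[\ell(n),u(n)]$, $n\in[T]$, initially $[0,1]$. After the column's $s$th observation, choose any $\hat f\in\mathcal C_s$ and put
$$\rho(n)=\frac{\omega(n+s)}s,\qquad \ell'(n)=\hat f(n)-\rho(n),\qquad u'(n)=\min_{n'\in[n]}\{\hat f(n')+\rho(n')\}.\tag{4}$$
The new endpoints are the projections of $\ell'(n)$ and $u'(n)$ onto the old interval. Let $\underline I$ and $\bar I$ be the indices computed with $\ell$ and $u$ in place of $f$. A cell is *unused* if its arm has not been generated.

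> **Algorithm 1: Price-Bracketing Nudging**
>
> **Input:** $K$, $M$, $T$, the family $\mathcal F$, and the costs.
>
> **While** $r>0$ rounds remain:
>
> 1. Let $\underline\lambda$ and $\bar\lambda$ be the $r$th largest values of $\underline I$ and $\bar I$ over unused cells.
> 2. Choose an unused *pivot* cell with $\bar I\ge\bar\lambda$ and $\underline I\le\underline\lambda$.
> 3. Generate the next arm of the pivot's type. Pull it at every age at which $\bar I\ge\underline\lambda$, stopping if the horizon ends.
> 4. Update the bands of the columns pulled.

**Dynamics.** A pivot exists because at least $r$ unused cells have $\bar I\ge\bar\lambda$, while fewer than $r$ have $\underline I>\underline\lambda$. Step 2 resembles the LUCB rule of Kalyanakrishnan et al. (2012), except that the pivot may lie far in the future. The algorithm samples the next arm of that type to improve its forecast. Step 3 uses the pessimistic price, because retirement cannot be undone.

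**Theorem 3 (Regret Bound for Algorithm 1).** *For every loss family, Algorithm 1 satisfies*
$$\mathfrak R(T)=\mathcal O\big(KM\,\mathsf A(T/K)\log^{3/2}T\big)$$
*with probability at least $1-T^{-2}$, and hence in expectation. The implied constant is absolute.*

The bands need not contain the true curves, since the location of a steep drop may remain uncertain. The proof bounds regret for a surrogate instance that lies inside all the bands. It then transfers the bound to the true instance through the midpoint of the executed and optimal plans.

### 5.3. Regeneration Under a Budget

Suppose that each new arm of type $\kappa$ also consumes an integer amount $b_\kappa\ge0$ of a budget $B$. Rounds may now be skipped at zero reward. The benchmark obeys the same budget.

**Theorem 4 (Regret Under a Budget).** *For every loss family and every $B\ge0$, Algorithm 2 of §E respects the budget and has expected regret $\mathcal O(\mathsf A(T)\log^{3/2}T)$. The constant depends only on $K$, $M$ and $(b_\kappa)$. In the worst case over $B$, the minimax regret is $\Omega(\mathsf A(T))$.*

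## 6. Rates for Specific Loss Families

Suppose the audience consists of $S$ segments, each tiring at its own geometric rate. This gives the family
$$\mathcal E_S=\Big\{y\mapsto\sum_{i=1}^Sp_ie^{-\theta_iy}\ :\ p_i,\theta_i\ge0,\ \sum_ip_i\le1\Big\}.$$

**Theorem 5 (Explicit Rates).** *Fix $S\ge1$ and let $\gamma=1/(4S-1)$. For $\mathcal F=\mathcal E_S$ and sufficiently large $T/K$,*
$$\mathfrak R^*=\tilde\Theta\big(\min\{T,\ MK^\gamma T^{1-\gamma}\}\big).$$
*Product instances alone force regret $\Omega(K^\gamma T^{1-\gamma})$. If $\mathcal F$ contains all logistic curves $1/(1+e^{\theta(y-\tau)})$ with $\theta,\tau>0$, then $\mathfrak R^*=\Theta(T)$ for sufficiently large $T/K$.*

For fixed $K$ and $M$, the rates up to logarithms are as follows.

| Loss across designs | Minimax regret |
|---|---|
| None (Kalvit and Singhvi 2025) | $T^{1/2}$ |
| Geometric | $T^{2/3}$ |
| Two segments | $T^{6/7}$ |
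| Three segments | $T^{10/11}$ |
| Logistic, or unrestricted | $T$ |

## 7. Concluding Remarks

Under lossy regeneration, regret is governed by how well early designs predict late ones. Audience heterogeneity makes this prediction harder, and each additional segment raises the regret exponent.

Some questions remain open. For a general family, we establish tightness only in $T$, and the lower bound uses instances that need not be of product form. For constant curves, our dependence on $M$ is weaker than that of Kalvit and Singhvi (2025). Finally, Lemma 3 uses Gaussian noise and an existence theorem for tests, so we make no claim of computational efficiency.

## A. Analysis Under Complete Information

### A.1. Proof of Lemma 1

Each cell is available in at most one round, so every trajectory pulls an admissible set of $T$ cells. Given any such set, move the positive-age cells of each row to the lowest positive ages. Then move the cells of each column to the first rows. Neither step lowers the value, and the result is a plan. Conversely, a plan can be executed one arm at a time. □

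### A.2. Proof of Theorem 1

The numbers (2) are the slopes of the least concave majorant of $m\mapsto\sum_{a<m}\mu_a$ (Robertson et al. 1988, Chapter 1). Call $m\ge1$ a *break* if $m=M$ or $I_{m-1}>I_m$. The majorant touches the partial sums at breaks. This gives three properties for any array $f$ with entries in $[0,1]$ that is non-increasing in $n$. No monotonicity in age is needed.

- **(I1)** Indices lie in $[-1,1]$. They are non-increasing in $a$ and $n$, and non-decreasing in $f$.
- **(I2)** $\sum_{a<m}\mu_a\le\sum_{a<m}I_a$, with equality if $m$ is a break.
- **(I3)** Truncating a row to its first $m$ cells cannot raise their indices. It leaves them unchanged if $m$ is a break.

By (I2), every plan has value at most $\Phi_T(f)$. By (I1), the top $T$ cells form a plan. Lexicographic tie-breaking leaves at most one nonempty row that does not end at a break, and that row loses at most $2M$. □

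We will also use that, for any two plans,
$$V_f\big((N+N')/2\big)\le\Phi_T(f).\tag{5}$$
Indeed, the left side averages the values of the coordinatewise floor and ceiling. These vectors satisfy the ordering constraints and have sums $T-k$ and $T+k$ for some $k$. Now apply (I2) and the concavity of $r\mapsto\Phi_r(f)$.

## B. Technical Preliminaries

**Fact 1 (Gaussian Shifts).** *For standard Gaussian vectors or white noise, the TV between two shifts is at most half the $L^2$ distance between their means.* This is Pinsker's inequality.

**Fact 2 (Le Cam; see Kraft 1955).** *Let $\mathcal P,\mathcal Q$ be sets of laws with a common $\sigma$-finite dominating measure. If the TV distance between their convex hulls exceeds $\varepsilon$, then some measurable $\varphi$ with values in $[0,1]$ has $\inf_{\mathcal P}\mathbb E\varphi\ge\sup_{\mathcal Q}\mathbb E\varphi+\varepsilon$.*

**Fact 3 (Boucheron et al. 2013, Theorem 5.6).** *An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by at least $t$ with probability at most $e^{-t^2/(2L^2)}$.*

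Monotonicity also gives, for every $f\in\mathcal F$,
$$\int_0^\infty\big(f(y)-f(\lceil y\rceil)\big)^2dy\le\sum_{n\ge1}\big(f(n-1)-f(n)\big)^2\le f(0)^2.\tag{6}$$

**Proof of Lemma 2.** Observing $\beta f(\cdot/s)$ on $[0,sx]$ is equivalent to observing $f$ on $[0,x]$ at noise level $1/(\beta\sqrt s)$. Adding noise cannot increase TV. Hence a hidden rectangle stays hidden when its horizontal coordinates are multiplied by $s>0$ and its vertical coordinates by $\beta\in(0,1]$, provided $\beta^2s\le1$.

Taking $s=t/z$ and $\beta=s^{-1/2}$ moves the right edge to $t$ without reducing the area. Taking $s\le1$ and $\beta=1$ gives $\mathsf A(st)\ge s\mathsf A(t)$. Finally, the constants $0$ and $1$ hide the unit square by Fact 1, and rescaling it gives $\mathsf A(t)\ge\sqrt t$. □

## C. Lower Bounds

Fix $J\in[K]$, $m\in[M-1]$ and a cost $c\in[0,1]$. A type with *profile* $(h,q)\in\mathcal F^2$ has cost $c$, curve $h$ at age $0$, curve $q$ at ages $1,\dots,m$, and zero curves at later ages.

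**Lemma 4 (From Forecast Error to Regret).** *Let $N_0\ge N_1\ge n_0\ge32$ be integers with $J(N_0+mN_1)\le T$. Let $\lambda^-\ge0$ and $\lambda^+,\eta>0$. Suppose that finitely supported priors $\pi^\pm$ on profiles satisfy the following.*

- *(a) Under $\pi^-$: $h(N_0+1)-c\le\lambda^-$, $\ q(N_1+1)\le\lambda^-$ and $q(n_0)\ge\lambda^-+\eta$.*
- *(b) Under $\pi^+$: $h(T)-c\ge\lambda^+$. Under both priors: $q(1)\le\lambda^+-\eta$.*
- *(c) The two mixture laws of the rewards in a type's first $n_0$ rows are within TV $3/5$.*

*Then $\mathfrak R^*\ge\eta Jmn_0/512$.*

**Proof.** In environment $0$, types $1,\dots,J$ draw independent profiles from $\pi^-$. The other types have zero curves and zero costs. Environment $i\in[J]$ differs only in that type $i$ draws from $\pi^+$. Among types $1,\dots,J$, define three sets of cells:

- *Main* cells have age $0$ and row at most $N_0$.
- *Core* cells are the main cells and the cells of ages $1,\dots,m$ in rows at most $N_1$. There are at most $T$ of them.
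- *Early* cells have ages $1,\dots,m$ and row at most $n_0$. There are $L=Jmn_0$ of them.

An early cell is *missed* if its arm is generated but the cell is never pulled. Let $X$ count the missed cells.

*Missing cells is costly in environment $0$.* The policy pulls at least $X$ non-core cells, each of value at most $\lambda^-$. Remove $X$ of these, taking positive ages first and then age-$0$ cells from the last row backward. Add the missed cells. The new set is admissible and gains at least $\eta X$, so $\mathfrak R(T)\ge\eta X$ by Lemma 1. We may therefore assume $\mathbb E_0X\le L/512$. Then $X\le L/32$ with probability at least $15/16$.

*Otherwise the policy commits before it can forecast.* Let $\tau$ be the round of the $\lceil L/32\rceil$th pull of a non-main cell. This round exists because $T-JN_0\ge L$. Let $E_i$ be the event that at most $n_0$ arms of type $i$ have been generated by the end of round $\tau$.

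If $E_i$ fails, then each early cell of type $i$ is either missed or pulled by round $\tau+m$. When $X\le L/32$, the number of such cells over all types is at most
$$X+\lceil L/32\rceil+m\le L/8,$$
using $L\ge32m$. At most $J/8$ of the events then fail. Hence some $i$ has $\mathbb P_0(E_i)\ge\frac{15}{16}\cdot\frac78>\frac45$.

The event $E_i$ is determined by the policy's random seed, the rewards of the other types, and the first $n_0$ rows of type $i$. By (c), $\mathbb P_i(E_i)\ge1/5$.

*Committing is costly in environment $i$.* Every non-main cell, apart from the age-$0$ cells of type $i$, has value at most $\lambda^+-\eta$. Replace all such pulled cells by further age-$0$ cells of type $i$. The new set is admissible, and each replacement gains at least $\eta$. On $E_i$ there are at least $L/32$ replacements. The expected regret is thus at least $\eta L/160$. □

### C.1. Proof of Theorem 2

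**Part 1.** Suppose first that all curves are constant. Thresholding $Y(x)/x$ shows that a hidden rectangle has $\Delta\sqrt x\le2$, so $\mathsf A(T)\le2\sqrt T$. Age-independent curves with zero costs form a Gaussian $K$-armed bandit. Its minimax regret is $\Omega(\sqrt{KT})$ (Lattimore and Szepesvári 2020, Theorem 15.2).

Otherwise, right-continuity and rescaling give $\psi\in\mathcal F$ and $y_0\in(0,1)$ with $\psi(y_0)>\psi(1)$. Given $N_1$ and $\Delta\in(0,1]$, set
$$q=\tfrac\Delta2\psi(\cdot/N_1),\quad n_0=\lfloor y_0N_1\rfloor,\quad\lambda^-=\tfrac\Delta2\psi(1),\quad\lambda^+=\Delta,\quad\eta=\tfrac\Delta2\big(\psi(y_0)-\psi(1)\big).\tag{7}$$
With this $q$ in every profile, conditions (a) and (b) hold whenever $h(N_0+1)\le c$ under $\pi^-$ and $h(T)\ge c+\Delta$ under $\pi^+$.

Take a hidden rectangle with $z=T$ and area at least $\mathsf A(T)/2$. Its width $x$ is at least $\sqrt T/2$. Multiply its vertical coordinates and its curves by $1/10$. The result, $[T-x,T]\times[v,v+\Delta]$, is hidden by the scaled priors, from which we draw $h$. Use (7) with
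$$J=m=1,\qquad c=v,\qquad N_1=\lfloor x/2\rfloor,\qquad N_0=T-N_1.$$
Conditions (a) and (b) hold. By (6) and Fact 1, replacing $h$ by $h(\lceil\cdot\rceil)$ changes each mixture by at most $1/20$ in TV. The unit increments of the resulting observation have the law of the age-$0$ rewards, up to the known cost. This proves (c). Lemma 4 now gives regret $\Omega(x\Delta)=\Omega(\mathsf A(T))$.

**Part 2.** A nonconstant curve in $\mathcal F$ exceeds its limit on some interval, and it is differentiable at some point of that interval. Shift this point to $0$ and rescale time. We obtain $\psi\in\mathcal F$ and $D,\eta>0$ with
$$\psi(0)-\psi(y)\le Dy\quad\text{for all }y\ge0,\qquad\psi(0)-\psi(1)=4\eta.$$
Take $J=K$, $m=1$, $c=0$ and $N_0=N_1=\lfloor T/(2K)\rfloor$. Let $\pi^\pm$ be point masses at the product profiles $(h^\pm,\theta h^\pm)$, where
$$h^+\equiv\psi(0),\qquad h^-=\psi(\cdot/N_0),\qquad\theta=1-2\eta/\psi(0).$$
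Set $\lambda^+=\psi(0)$, $\lambda^-=\psi(1)$ and $n_0=\lfloor(N_0^2/(2D^2))^{1/3}\rfloor$.

The squared distance between the means of the first $n_0$ rows is at most $2n_0(Dn_0/N_0)^2\le1$, which gives (c). For large $N_0$,
$$\theta h^-(n_0)\ge\psi(0)-2\eta-Dn_0/N_0\ge\lambda^-+\eta.$$
The other conditions are immediate. Lemma 4 gives $\Omega(Kn_0)=\Omega(K^{1/3}T^{2/3})$. □

## D. Regret Analysis of Algorithm 1

### D.1. Proof of Lemma 3

For integers $1\le x\le z\le T$ and $v\in\{0,1/T,\dots,1\}$, consider
$$R=[z-x,z]\times\Big[v,\ v+\frac{\omega(z)}{2x}\Big].$$
Ignore $R$ unless curves pass on both sides of it. Multiplying its vertical coordinates by $\alpha$ gives a rectangle of area $\mathsf A(T/K)(1+Kz/T)$. By Lemma 2 this exceeds $\mathsf A(z)$, so the scaled rectangle is not hidden. Fact 2 provides a test $\varphi$ and a number $\tau$ such that the mean of $\varphi$ under $P^x_{\alpha f}$ is at least $\tau+1/5$ for $f$ above $R$, and at most $\tau-1/5$ for $f$ below $R$.

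Cells cannot be resampled, so we amplify this test by Gaussian smoothing (cf. Cohen et al. 2019). Given $Y_n=f(n)+\xi_n$ for $n\le x$, build a path with unit increments $\alpha Y_n+\sqrt{1-\alpha^2}\,\zeta_n$, where the $\zeta_n$ are independent standard Gaussians. Interpolate by independent Brownian bridges. The path has law $P^x_{\alpha f(\lceil\cdot\rceil)}$.

Let $G(Y)$ be the conditional mean of $\varphi$ given $Y$. By Fact 1, $G$ is Lipschitz with constant $\alpha/(2\sqrt{1-\alpha^2})\le\alpha$. By (6), its mean is within $\alpha/2\le1/10$ of the mean of $\varphi$ under $P^x_{\alpha f}$.

Reject the curves below $R$ if $G(Y)\ge\tau$, and reject those above $R$ otherwise. By Fact 3, the true curve is rejected with probability at most $e^{-1/(200\alpha^2)}=T^{-8}$. There are at most $KMT^2(T+1)\le T^6$ tests over all columns.

Let $\mathcal C_s$ consist of the curves that survive all tests with $x\le s$. Two survivors cannot lie on opposite sides of such a rectangle. Hence
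$$h(z)-h'(z-x)\le\frac{\omega(z)}{2x}+\frac1T\le\frac{\omega(z)}x.\qquad\square$$

### D.2. A Surrogate Instance

The rest of the analysis is deterministic, on the clean event.

**Lemma 5 (Bands).** *The bands are nested over time, and their endpoints are non-increasing in $n$. After $s-1\ge0$ observations of a column,*
$$u(n)-\ell(n)\le8\omega(n)/s\qquad\text{for }n\ge s.\tag{8}$$
*Let $\tilde f$ be the projection of $f$ onto the final bands. Then $\tilde f$ is non-increasing and lies in all earlier bands. In each column, for $1\le n<z\le T$,*
$$f(z)-\tilde f(n)\le\frac{\omega(z)}{z-n},\qquad\tilde f(z)-f(n)\le\frac{\omega(z)}{z-n}.\tag{9}$$

**Proof.** The functions $\ell'\le u'$ in (4) are non-increasing and differ by at most $2\rho$. Projection preserves monotonicity and cannot increase width. Since $\omega(2n)\le2\omega(n)$ and $1/(s-1)\le2/s$, this gives (8) for $s\ge2$. The case $s=1$ is trivial.

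Consider an update based on $s$ observations, and let $n'\le n<z$. If $z-n'\le s$, then (3) gives $f(z)\le\hat f(n')+\omega(z)/(z-n)$. Otherwise, $f(z)\le f(n'+s)\le\hat f(n')+\rho(n')$. Thus
$$f(z)-u'(n)\le\omega(z)/(z-n).$$
Similarly, if $z-n\le s$, then $\hat f(z)\le f(n)+\omega(z)/(z-n)$. Otherwise, $\hat f(z)\le f(z-s)+\omega(z)/s\le f(n)+\rho(z)$. Thus
$$\ell'(z)-f(n)\le\omega(z)/(z-n).$$
The new upper endpoint is at least $\min(u,u')$, and the new lower endpoint is at most $\max(\ell,\ell')$. By induction, both displayed inequalities hold for $u$ and $\ell$. Finally, $\min(f,u)\le\tilde f\le\max(f,\ell)$, which proves (9). □

**Lemma 6 (Midpoint Comparison).** *For any plans $N$ and $N^*$,*
$$V_f(N^*)-V_f(N)\le2\Big[V_{\tilde f}\Big(\frac{N+N^*}2\Big)-V_{\tilde f}(N)\Big]+2KM\omega_0(3+2\log T).$$

**Proof.** The costs are linear and cancel. Consider a column $j$ with $N_j^*=N_j+g$, where $g>0$. Its contribution to the left side, minus its contribution to twice the bracket, is
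$$\sum_{i=1}^g\big[f_j(N_j+i)-\tilde f_j(N_j+\lceil i/2\rceil)\big].$$
If instead $N^*_j=N_j-g$, the same difference is
$$\sum_{i=1}^g\big[\tilde f_j(N_j+1-\lceil i/2\rceil)-f_j(N_j+1-i)\big].$$
In either case, the first term is at most $1$. By (9), the $i$th term for $i\ge2$ is at most $\omega(N_j+N^*_j)/\lfloor i/2\rfloor$. Each sum is therefore at most $\omega(N_j+N_j^*)(3+2\log T)$. Finally, $\sum_j\omega(N_j+N_j^*)\le\omega_0(KM+2K)\le2KM\omega_0$. □

### D.3. Prices

An *episode* is one pass through the loop of Algorithm 1. From now on, $I$ denotes the index under $\tilde f$, and $\lambda$ is its $r$th largest value over unused cells. By (I1), $\underline\lambda\le\lambda\le\bar\lambda$. Also by (I1), the ages selected in Step 3 form a nonempty segment $0,\dots,m-1$.

**Lemma 7 (Monotone Prices).** *Both $\underline\lambda$ and $\lambda$ are non-decreasing across episodes. Suppose the next arm of type $\kappa$ is its $s$th, and an unused cell $(\kappa,n,a)$ has $\bar I\ge\underline\lambda$. Then column $(\kappa,a)$ was pulled in all $s-1$ earlier rows, and at that cell*
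$$\bar I-\underline I\le8\omega(n)/s.\tag{10}$$

In particular, each column is sampled in consecutive rows, as the band updates require. The cells pulled therefore form a plan.

**Proof.** An episode of length $m$, other than the last, reduces $r$ by $m$. Its row has at most $m$ cells with $\underline I\ge\underline\lambda$, and at most $m$ with $I\ge\lambda$, since all such cells are pulled. Lower indices only increase. Thus neither price falls.

In any earlier episode of type $\kappa$, the upper index at age $a$ was at least the current $\bar I(\kappa,n,a)$, and $\underline\lambda$ was no higher. So age $a$ was pulled in that episode.

The cells of row $(\kappa,n)$ with $\bar I\ge\underline\lambda$ end at a break of the upper row, and (8) applies to each of them. Truncate both the upper and lower rows there. By (2), the truncated indices differ by at most $8\omega(n)/s$. Property (I3) now gives (10). □

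**Lemma 8 (Total Price Uncertainty).** *The sum of $e=\bar\lambda-\underline\lambda$ over all episodes is $\mathcal O(K\omega_0\log T)$.*

**Proof.** Fix $\delta>0$ and consider the episodes with $\delta<e\le2\delta$. Define
$$n^\circ(s)=\Big\lfloor\frac TK\Big(\frac{\delta s}{16\omega_0}-1\Big)\Big\rfloor,$$
so that $8\omega(n')/s\le\delta/2$ whenever $n'\le n^\circ(s)$.

Suppose such an episode generates arm $s$ of type $\kappa$, with its pivot in row $n$. By (10), $\delta<e\le8\omega(n)/s$, so $n>n^\circ(s)$. Every unused row $n'\le n^\circ(s)$ of this type therefore has $\bar I(\kappa,n',0)\ge\bar\lambda$. Applying (10) again,
$$\underline I(\kappa,n',0)\ge\bar\lambda-\delta/2>\underline\lambda+\delta/2.\tag{11}$$

Let $\lambda_1$ be the initial value of $\lambda$. These episodes satisfy $\underline\lambda\ge\lambda-2\delta\ge\lambda_1-2\delta$. Split them into five groups according to $\underline\lambda$, using four consecutive intervals of length $\delta/2$ below $\lambda_1$ and the ray $[\lambda_1,\infty)$.

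Fix a group. Let $s_\kappa$ be the largest arm number of type $\kappa$ generated in it, or $0$ if there is none. The group has at most $\sum_\kappa s_\kappa$ episodes. Mark the rows $n'\le n^\circ(s_\kappa)$ of each type.

At most $T$ marked rows are ever generated. The other marked rows satisfy (11) in the episode that generates arm $s_\kappa$, and there are fewer than $T$ of them:

- For the ray, their age-$0$ cells have $I>\lambda_1$. Fewer than $T$ cells have this property.
- For an interval, their age-$0$ cells have $\underline I>\underline\lambda$ in the group's last episode. Fewer than $r\le T$ unused cells have this property.

Using $T/K\ge1$, we conclude that
$$2T\ge\sum_\kappa n^\circ(s_\kappa)\ge\frac TK\Big(\frac{\delta\sum_\kappa s_\kappa}{16\omega_0}-2K\Big).$$
Hence $\sum_\kappa s_\kappa\le64K\omega_0/\delta$. The five groups together contribute at most $640K\omega_0$ to $\sum e$. Sum this over dyadic $\delta\in[1/T,1]$. The remaining episodes have $e\le2/T$ and contribute at most $2$. □

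### D.4. Proof of Theorem 3

Let $\Phi$ be the sum of the $r$ largest indices $I$ over unused cells. Then
$$\Phi=\min_p\Big\{rp+\sum_{\text{unused}}(I-p)^+\Big\},$$
and the minimum is attained at $p=\lambda$.

Consider an episode, other than the last, that pulls the $s$th arm of some type for $m$ rounds. Let primes denote quantities in the next episode. Cells of this row with $a\ge m$ have $I_a<\underline\lambda\le\lambda'$. Taking $p=\lambda'$ therefore gives
$$\Phi-\Phi'\le\sum_{a<m}\max(I_a,\lambda')\le\sum_{a<m}\bar I_a+m(\lambda'-\underline\lambda).$$
Since $m$ is a break of the upper row, (I2) and (8) show that the episode's value under $\tilde f$ is at least $\sum_{a<m}\bar I_a-8m\omega(s)/s$. So $\Phi-\Phi'$ exceeds that value by at most
$$M\big[(\lambda'-\lambda)+e+8\omega(s)/s\big].$$
In the last episode, $\Phi$ exceeds the value collected by at most $2M$.

The terms $\lambda'-\lambda$ sum to at most $2$. The terms $\omega(s)/s=\omega_0(1/s+K/T)$ sum to at most $K\omega_0(2+\log T)$. Together with Lemma 8, this shows that the executed plan $N$ satisfies
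$$\Phi_T(\tilde f)-V_{\tilde f}(N)=\mathcal O(KM\omega_0\log T).$$
Apply Lemma 6 with an optimal plan $N^*$, and bound the midpoint by (5). This gives $\mathfrak R(T)=\mathcal O(KM\omega_0\log T)$, as claimed. Off the clean event, the regret is at most $2T$. □

## E. Regeneration Under a Budget: Proof of Theorem 4

A plan now has sum at most $T$ and satisfies $\sum_\kappa b_\kappa N_{\kappa,0}\le B$. The proof of Lemma 1 still gives $\texttt{OPT}_T=\max_NV_f(N)$, and Lemmas 5 and 6 are unchanged. Plans are the integer points of a polyhedron whose integer constraint matrix $A$ does not depend on $T$ or $B$.

**Fact 4 (Graver 1975).** *There is a finite set $\mathcal G$ of integer vectors, depending only on $A$, with the following property. Every integer vector $w$ is a sum of elements $g\in\mathcal G$, with repetition allowed, such that each coordinate of $(g,Ag)$ is zero or has the sign of the corresponding coordinate of $(w,Aw)$.*

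We call these summands *pieces*. If $N$ and $N+w$ are plans, then adding any subcollection of the pieces to $N$ gives a plan lying coordinatewise between them. Put $\Gamma=\max_{g\in\mathcal G}\|g\|_1$ and $\varepsilon_s=8\Gamma\omega(T)/s$.

> **Algorithm 2: Budgeted Nudging**
>
> **Initialize:** All columns are open.
>
> **For** $s=1,2,\dots$, while some column is open:
>
> 1. Let $\mathcal P_s$ be the set of plans with $N_j\ge s-1$ on open columns and with $N_j$ equal to the number of past pulls on closed columns. Let $Z_s(N)$ count the open columns with $N_j\ge s$.
> 2. Choose $\hat N\in\mathcal P_s$ maximizing $V_\ell(N)+\varepsilon_sZ_s(N)$.
> 3. Close every open column with $\hat N_j=s-1$.
> 4. For each type with an open column, generate an arm and pull it at its open ages. Update the bands.
>
> Skip any remaining rounds.

Because $\hat N$ is a plan, the open ages of each type form an initial segment. Since $\hat N\in\mathcal P_{s+1}$, the time and budget constraints are respected. The loop ends by stage $T+1$.

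We claim that
$$\max_{\mathcal P_s}V_{\tilde f}-\max_{\mathcal P_{s+1}}V_{\tilde f}\le KM(KM+1)\varepsilon_s.\tag{12}$$
Let $\tilde N$ attain the first maximum, and decompose $\tilde N-\hat N$ into pieces. For each piece $g$, the plan $\hat N+g$ lies in $\mathcal P_s$. By (8) and the choice of $\hat N$,
$$V_{\tilde f}(\hat N+g)-V_{\tilde f}(\hat N)\le\varepsilon_s\big[1+Z_s(\hat N)-Z_s(\hat N+g)\big].\tag{13}$$
The function $V_{\tilde f}$ is separable and concave, and the pieces agree in sign. Hence deleting $g$ from any subcollection containing it loses at most the left side of (13). We delete pieces from $\tilde N$ in two steps.

First, for each column $j$ that stays open but has $\tilde N_j=s-1$, select a piece that is negative in $j$. Delete the selected pieces. There are at most $KM$ of them, and each loses at most $(KM+1)\varepsilon_s$. The resulting plan is at least $s$ on every column that stays open. So is $\hat N+g$ for each remaining piece $g$, because it lies between that plan and $\hat N$.

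Second, delete every remaining piece that is nonzero on a newly closed column. Such a piece is positive there, so $Z_s(\hat N+g)\ge Z_s(\hat N)+1$. By (13), its deletion loses nothing. The final plan lies in $\mathcal P_{s+1}$, which proves (12).

Summing (12) shows that the executed plan $N$ is within $\mathcal O(\omega_0\log T)$ of optimal under $\tilde f$. Let $N^*$ be optimal under $f$. Decompose $N^*-N$ and halve the multiplicity of each element of $\mathcal G$, rounding down. This gives a plan within $\ell_1$ distance $\Gamma|\mathcal G|$ of $(N+N^*)/2$. Since $V_{\tilde f}$ is $1$-Lipschitz in $\ell_1$, Lemma 6 yields the upper bound.

For the lower bound, take a budget that cannot bind. The instances in Part 1 of Theorem 2 contain a free type with constant curves, so skipping rounds offers no advantage. That lower bound therefore applies. □

## F. Proof of Theorem 5

Let $p=2S-1$, so that $1-\gamma=2p/(2p+1)$. Constants in this appendix may depend on $S$.

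**Upper bound.** By Theorem 3, it suffices to show that $\mathsf A(t)=\mathcal O(t^{1-\gamma}\sqrt{\log t})$ for $t\ge2$. Take a hidden rectangle with $z\le t$. Let $D$ be the infimum of the $L^2[0,x]$ distances between curves above it and curves below it.

We first bound $D$. The family $\mathcal E_S$ has a $1$-net in $L^2[0,t]$ of size $Q=t^{\mathcal O(1)}$. To construct it, cap the rates at $2$, which moves a curve by at most $1/2$, and then discretize the rates and weights.

Suppose $D>4$, and run maximum likelihood over the net points within distance $1$ of either side. A net point near the true curve is at distance at least $D-2$ from every point assigned to the wrong side. By a Gaussian tail bound, each wrong point beats it with probability at most $e^{-(D-4)^2/8}$. Since the rectangle is hidden, we must have $Qe^{-(D-4)^2/8}\ge1/4$. Thus $D=\mathcal O(\sqrt{\log t})$.

Choose curves on opposite sides whose difference $d$ has $\|d\|_{L^2[0,x]}\le D+1$. Then $d\ge\Delta$ throughout $[z-x,z]$.

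Next we use an elementary power-sum estimate of the kind studied by Turán (1984). If $d_k=\sum_{i=1}^qa_i\zeta_i^k$ with $|\zeta_i|\le1$, then
$$|d_k|\le(2k+2)^{q-1}\max_{0\le i<q}|d_i|.\tag{14}$$
This is clear for $q=1$. For $q>1$, let $H$ denote the maximum. The sequence $d_{k+1}-\zeta_qd_k$ has $q-1$ exponential terms, and its first $q-1$ values are at most $2H$ in absolute value. Induction gives $|d_k|\le H+2Hk(2k)^{q-2}$, which implies (14).

Put $\delta=x/(2S)$. Since $\int_0^x|d|\le(D+1)\sqrt x$, some $y\in[0,\delta)$ satisfies
$$\sum_{i=0}^{2S-1}|d(y+i\delta)|\le2S(D+1)/\sqrt x.$$
Some point $y+k\delta$ with $0\le k\le2St/x$ lies in $[z-x,z]$. Applying (14) with $q=2S$ gives
$$x\Delta=\mathcal O\big(t^px^{1/2-p}\sqrt{\log t}\big).$$
For $x\ge t^{1-\gamma}$, this is the required bound. For smaller $x$, use $x\Delta\le x$.

**Lower bounds.** Take $J=K$ and $N_0=\lfloor T/(2K)\rfloor$. Expand
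$$2^{1-p}\big(1-e^{-py/N_0}\big)^p=h^+(y)-h^-(y),$$
where $h^+$ collects the even binomial terms and $h^-$ the odd ones. Each has $S$ terms with total weight $1$, so both lie in $\mathcal E_S$. Moreover, $h^+\ge2^{1-p}$ everywhere, while $h^-(N_0)\le e^{-p}\le2^{-p}$. For $x=\lfloor(N_0/p)^{1-\gamma}\rfloor$,
$$\sum_{n\le x}\big(h^+(n)-h^-(n)\big)^2\le x(px/N_0)^{2p}\le1.$$
Apply Lemma 4 to the profiles $(h^\pm,q)$, using (7) with
$$c=\Delta=2^{-p},\qquad N_1=x,\qquad m=\min\{M-1,\lfloor N_0/x\rfloor\}.$$
The regret is $\Omega(Kmx)=\Omega(\min\{T,MK^\gamma T^{1-\gamma}\})$.

For product instances, use the profiles $(h^\pm,\theta h^\pm)$ with $m=1$, $c=0$, $N_1=N_0$ and
$$\theta=3\cdot2^{-p-1},\quad n_0=\lfloor x/2\rfloor,\quad\lambda^-=2^{-p},\quad\lambda^+=2^{1-p},\quad\eta=2^{-p-2}.$$
Since $h^-(n_0)\to1$ as $N_0\to\infty$, Lemma 4 applies for large $T/K$ and gives $\Omega(K^\gamma T^{1-\gamma})$.

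For logistic curves, keep this product construction with $h^+\equiv1$, and let $h^-$ be a logistic curve centered at $3N_0/4$. Take $\theta=1/2$, $n_0=\lfloor N_0/2\rfloor$, $\lambda^-=1/8$, $\lambda^+=1$ and $\eta=1/4$. All conditions of Lemma 4 hold once $h^-$ is steep enough, so the regret is $\Omega(T)$. □
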